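# MIXER Revisited: A Short Proof of the Feasibility Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—We present a short proof of the feasibility theorem for MIXER, the multiway fusion relaxation of Lusk, Fathian, and How. For $m$ observations and penalty weight $d\ge m+1$, every local minimum of the relaxation is binary, distinct, and cycle consistent. As in the original proof, the distinctness penalty carries a coefficient of $2$. Moving mass between two entries of a row gives one strict inequality, from which both binarity and distinctness follow. No multipliers, Hessian matrices, or external results are needed. The coefficient matters: the main text of the original paper prints it as $1$, and we show that the claim about local minima then fails for every $d$. With coefficient $2$, $d>1$, and sets of sizes $m_i$ that are not all singletons, the guarantee holds for all affinity matrices exactly when $d\ge\sum_i\min(m_i,2)$.

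**Index Terms**—Sensor Fusion; Data Association; Exact Penalties

## I. Introduction

Deciding which observations come from the same object is a basic task in robotic perception. When several views are fused, the answer should partition the observations into clusters, with no cluster containing two observations from one view. Continuous relaxations make the search tractable, but their solutions usually have to be rounded.

The MIXER relaxation of Lusk, Fathian, and How [1] avoids rounding. Its main theorem says that a sufficiently large penalty weight makes every local minimum a valid clustering. The proof in [1, App. B] eliminates Lagrange multipliers from the Karush–Kuhn–Tucker (KKT) conditions, evaluates a Hessian in Kronecker form, and returns to the multipliers to obtain distinctness. It ends with an appeal to a saddle-escape theorem [2]. We know of no other proof; the earlier preprint [3] omits proofs.

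We replace these steps with one observation: *at a local minimum, each observation strictly prefers any cluster it uses to every other cluster.* It cannot strictly prefer each of two clusters to the other, so the solution is binary. It cannot prefer a cluster containing a conflict to an empty cluster, so the solution is distinct.

The statement needs one clarification. The distinctness penalty has coefficient $c=1$ in [1, Sec. III], but $c=2$ in the definition in [1, App. A] and in the proof in [1, App. B]. We prove the theorem for $c=2$. For $c=1$ it is false. Our contributions are:

- A self-contained proof of [1, Thm. 1] for $c=2$, with its original bound $d\ge m+1$ and no added assumptions.
- For $c=1$, an instance with three observations that has an infeasible strict local minimum for every $d$, and a proof that *global* minima are still feasible when $d\ge m+1$.
- For $d>1$ and sets that are not all singletons, the exact worst-case condition on $c$ and $d$. With $c=2$ and $n$ sets, $d\ge 2n$ always suffices.

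### A. Related Work

**Multiway association.** Matching many sets jointly is often posed as permutation synchronization [4]. The integer program relaxed by MIXER also appears in [5], [6], where solutions are rounded. The closest work to ours is [1] itself. Its Lemma 4 uses the same two-entry direction that we use, and its Lemma 5 evaluates the same kind of column sum. Our change is to apply that direction at *every* local minimum, including binary ones, and to compare against an empty column supplied by the pigeonhole principle.

**Concave penalties.** Forcing integrality with a concave term goes back at least to Raghavachari [7]. Moving mass between two coordinates is standard for regularized clique programs [8], [9]; see also [10]. Local minima of other relaxations have been identified with discrete solutions for independent sets [11] and Ising problems [12], and a nearly sharp penalty threshold is known for bicliques [13]. The proofs in [10], [12] use concavity to locate the minima and then examine the candidates separately. Here one inequality serves both purposes.

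**Relaxation labeling.** Our inequality is, up to sign, the *strict consistency* condition of Hummel and Zucker [14]; see also [15]. It is classical in that theory that strictly consistent labelings are binary and are strict local optima. We reprove both facts in our setting.

## II. Problem Formulation

Let $m$ observations be divided into $n$ sets of sizes $m_1,\dots,m_n\ge1$. Let $S\in[0,1]^{m\times m}$ be a symmetric affinity matrix. We write $\mathbf 1$ for the all-ones matrix, $\mathbf 1_m$ for the all-ones vector, $e_a$ for a standard basis vector, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The entries of $\bar S:=\mathbf 1-2S$ lie in $[-1,1]$.

**Constraints.** An assignment is a matrix in
$$\Delta:=\{U\in\mathbb R_+^{m\times m}:U\mathbf 1_m=\mathbf 1_m\}.$$
Rows $a,b$ index observations, and columns $p,q$ index clusters. A binary $U\in\Delta$ places each observation in exactly one column. It is *distinct* if no two observations from one set share a column. We call $U\in\Delta$ *feasible* if it is binary and distinct.

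For a feasible $U$, we have $(UU^\top)_{ab}=1$ exactly when $a$ and $b$ share a column. This relation is transitive, so $U$ is *cycle consistent*.

**Optimization problem.** Multiway fusion is the problem
$$\text{minimize}\quad\|UU^\top-S\|_F^2\quad\text{over feasible }U. \tag{1}$$

## III. Continuous Relaxation

Let $P_{ab}=1$ if $a$ and $b$ are different observations from the same set, and let $P_{ab}=0$ otherwise. For a coefficient $c>0$, the penalties of [1] are
$$\phi_{\rm orth}(U):=\langle U^\top U,\mathbf 1-I\rangle,\qquad \phi_{\rm dist}(U):=c\,\langle UU^\top,P\rangle. \tag{2}$$
The first sums the products $U_{ap}U_{aq}$ with $p\ne q$. The second is $c$ times the sum of the products $U_{ap}U_{bp}$ with $P_{ab}=1$. Hence $U\in\Delta$ is feasible exactly when both vanish, and our notion of feasibility agrees with that of the penalty form [1, Eq. (5)].

**Relaxed formulation.** For a weight $d\ge0$, the MIXER relaxation is
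$$\underset{U\in\Delta}{\text{minimize}}\quad F(U):=\langle UU^\top,\bar S\rangle+d\big(\phi_{\rm orth}(U)+\phi_{\rm dist}(U)\big). \tag{3}$$

**Theorem 1** (Lusk, Fathian, and How [1]). *Let $c=2$ and $d\ge m+1$. Every local minimum of (3) is feasible, and thus binary, distinct, and cycle consistent.*

*Proof.* See Appendix A. ∎

Appendix A contains the whole proof. Table I compares it with the original.

**TABLE I.** Ingredients of the two proofs.

| Step | Proof in [1, App. B] | Proof given here |
|---|---|---|
| Optimality condition | KKT system and elimination of multipliers | One quadratic in one variable, giving (6) |
| Binary | Vectorized Hessian and strict-saddle criterion | Immediate from (6) |
| Distinct | Solving for multipliers and testing their signs | (6) applied to an empty column |
| Results cited | Second-order conditions and saddle escape | None |

**Penalty weight.** The next two results are not needed for Theorem 1. They describe what happens for other values of $c$ and $d$. Define
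$$\tau:=\sum_{i=1}^n\min(m_i,2)\le\min(m,2n).$$

**Proposition 1.** *Let $c>0$ and $d>1$, and fix set sizes with some $m_i\ge2$. All local minima of (3) are feasible for every affinity matrix $S$ if and only if $(c-1)d\ge\tau$.*

**Proposition 2.** *Let $c=1$ and $d\ge m+1$. Every local minimum of (3) is binary, and every global minimum is feasible.*

*Proofs.* See Appendix B. ∎

## IV. A Counterexample for $c=1$

Take the sets $\{1,2\}$ and $\{3\}$, and let
$$S=\begin{bmatrix}1&0&1\\0&1&1\\1&1&1\end{bmatrix},\qquad U=\begin{bmatrix}1&0&0\\1&0&0\\1&0&0\end{bmatrix}.$$
Observation 3 resembles both observations of the first set. The assignment $U$ merges all three, so it is not distinct. For $c=1$,
$$\big(\bar S+d(P-I)\big)U=\begin{bmatrix}-1&0&0\\-1&0&0\\-3-d&0&0\end{bmatrix}.$$
In each row, the unique smallest entry lies in the column that $U$ uses. By Lemma 2 in Appendix B, $U$ is a strict local minimum of (3) for every $d\ge0$.

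The cause is a cancellation. When observation 1 starts to leave the cluster, the rise in $\phi_{\rm orth}$ equals the fall in $\phi_{\rm dist}$ to first order, so increasing $d$ has no effect on the slope.

## V. Conclusion

With the coefficient $c=2$ used in its original proof, the MIXER feasibility theorem follows from one perturbation and the pigeonhole principle. The same inequality gives the exact worst-case threshold for $d>1$ and explains why $c=1$ is insufficient. These results concern the minima of the relaxation. We make no claim about the convergence of a particular solver.

## Appendix A: Theoretical Analysis

On $\Delta$ we have $\phi_{\rm orth}(U)=\|U\mathbf 1_m\|^2-\|U\|_F^2=m-\langle UU^\top,I\rangle$. Therefore
$$F(U)=dm+\langle UU^\top,Q\rangle,\qquad Q:=\bar S+d(cP-I). \tag{4}$$
Since $Q$ is symmetric, whenever $U$ and $U+E$ lie in $\Delta$,
$$F(U+E)-F(U)=2\langle QU,E\rangle+\langle EE^\top,Q\rangle. \tag{5}$$

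**Lemma 1.** *If $d>1$, every local minimum $U$ of (3) satisfies*
$$(QU)_{ap}<(QU)_{aq}\qquad\text{whenever }U_{ap}>0\text{ and }q\ne p. \tag{6}$$
*In particular, $U$ is binary.*

*Proof.* Move mass $t\in(0,U_{ap}]$ from column $p$ to column $q$ in row $a$. That is, take $E=t\,e_a(e_q-e_p)^\top$. By (5), the objective changes by
$$2t\big[(QU)_{aq}-(QU)_{ap}\big]+2t^2Q_{aa}. \tag{7}$$
This is nonnegative for small $t$, while $Q_{aa}\le1-d<0$. So the bracket is positive, which is (6).

Two positive entries in one row would give (6) in both directions. Hence each row has a single positive entry, and that entry equals $1$. ∎

**Theorem 1** (restated). *Let $c=2$ and $d\ge m+1$. Every local minimum of (3) is feasible.*

*Proof.* A local minimum $U$ is binary by Lemma 1. Suppose that a column $p$ contains $r\ge2$ observations from one set, and let $a$ be one of them. The $m$ observations then occupy fewer than $m$ columns, so some column $q$ is empty and $(QU)_{aq}=0$. Writing $C$ for the set of all observations in column $p$, we have
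$$(QU)_{ap}=\sum_{b\in C}\bar S_{ab}+d\big(c(r-1)-1\big). \tag{8}$$
For $c=2$ this is at least $-m+d>0$, contradicting (6). ∎

**Remark 1** (Second-order stationary points). The analysis in [1] also covers second-order stationary points in the sense of [2]. At such a point, along each direction into $\Delta$, the linear term of $F$ is nonnegative, and the quadratic term is nonnegative whenever the linear term vanishes. The quadratic term in (7) is negative, so the bracket is again positive. Lemma 1 and Theorem 1 thus hold for these points too.

## Appendix B: Penalty Weight Analysis

To exhibit local minima we use the converse of Lemma 1, which is known from relaxation labeling [14], [15].

**Lemma 2.** *Let $m\ge2$ and $d\ge0$. A binary $U\in\Delta$ that satisfies (6) is a strict local minimum of (3).*

*Proof.* Let $\gamma>0$ be the smallest gap in (6). Given $U+E\in\Delta$ with $E\ne0$, let $\varepsilon>0$ be the total mass that $U+E$ places on the zero entries of $U$. The rows of $E$ sum to zero, so
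$$\langle QU,E\rangle\ge\gamma\varepsilon,\qquad \|E\|_F\le\sum_{a,p}|E_{ap}|=2\varepsilon.$$
By (5), $F(U+E)-F(U)\ge2\gamma\varepsilon-4\|Q\|_2\,\varepsilon^2$. This is positive when $E$ is small. ∎

*Proof of Proposition 1.* Suppose that $(c-1)d\ge\tau$ and that a local minimum $U$ is not feasible. It is binary by Lemma 1. Choose $p,q,a,r,C$ as in the proof of Theorem 1, taking $a$ from a set with the most observations in column $p$. Since $r\ge2$,
$$|C|\le\sum_i\min(m_i,r)\le(r-1)\tau,\qquad c(r-1)-1\ge(r-1)(c-1).$$
Then (8) gives
$$(QU)_{ap}\ge(r-1)\big((c-1)d-\tau\big)\ge0=(QU)_{aq},$$
contradicting (6).

Conversely, suppose that $(c-1)d<\tau$. Let $U$ place $\min(m_i,2)$ observations from each set in the first column, and each remaining observation in a column of its own. This $U$ is not distinct. Take $S=UU^\top$, and consider the entries of $QU$.

- If $U_{a1}=1$, then $(QU)_{a1}\le-\tau+(c-1)d<0$.
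- If $U_{ap}=1$ with $p\ne1$, then $(QU)_{ap}=-1-d<0$.
- If $U_{aq}=0$, then $(QU)_{aq}$ is a possibly empty sum of terms $Q_{ab}=1+cdP_{ab}$, and is nonnegative.

Thus (6) holds, and Lemma 2 shows that $U$ is an infeasible strict local minimum. ∎

*Proof of Proposition 2.* Local minima are binary by Lemma 1. Suppose that a global minimum $U$ is not distinct, and choose $p,q,a,C$ as in the proof of Theorem 1. Move observation $a$ entirely to the empty column $q$. By (7) with $t=1$, the objective changes by
$$-2(QU)_{ap}+2Q_{aa}=-2\sum_{b\in C\setminus\{a\}}\big(\bar S_{ab}+dP_{ab}\big)\le-2\big(d-(m-1)\big)<0.$$
This contradicts global minimality. ∎
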